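# An exact spectral phase representation for random field nonstationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderes and Guinness introduced locally invariant random fields and, among them, spectral phase fields, in which only the phase of each Fourier component varies in space. We ask which laws arise this way when the vector field driving the phase may take values in a higher dimensional space. The class turns out to contain the usual amplitude modulated models exactly. Every locally stationary Gaussian field with constant variance, a power law spectral tail and sufficiently slow modulation is equal in law to a spectral phase field. Equivalently, it is the restriction of a stationary field on some $\mathbb R^m$ to a smooth surface. If only the increments are to be matched, neither slow modulation nor constant variance is needed, provided the covariance is nondegenerate. We also show that slowness cannot be dropped from the first statement, that spatially varying smoothness cannot be represented, and that $m$ must grow with the smoothness.

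## 1 Introduction

There are two common ways to make a stationary random field nonstationary. The first lets the amplitude of each frequency drift in space, as in the models of Priestley [18] and Dahlhaus [6]:

$$X_T(x)=\int e^{ix\cdot k}A(x/T,k)\,\frac{dW_k}{(2\pi)^{d/2}},\qquad x\in[0,T]^d. \tag{1}$$

The second leaves the amplitudes alone and bends the wave fronts. Warping [19] is the classical example. Anderes and Guinness [1] generalized it to the *spectral phase fields*

$$Z(x)=\int e^{ix\cdot k}\,e^{i\theta(x)\cdot\eta_k}\sqrt{C_k}\,\frac{dW_k}{(2\pi)^{d/2}}, \tag{2}$$

where $C_k$ is a spectral density and $\eta_{-k}=-\eta_k$. These fields are *locally invariant*, meaning that their covariance has the form $K(x-y,\theta(x)-\theta(y))$. It is shown in [1] that any two spectral densities with equal mass and finite second moments occur as local spectra of one such model. That paper closes by suggesting that $\theta$ be allowed more than $d$ coordinates, and by asking how the modulus and the phase of a modulation might be estimated together.

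In this paper we ask a prior question: once $\theta$ has more coordinates, are (1) and (2) different kinds of random field? In the regime for which (1) was designed, they are not. If $|A|^2$ is positive, has constant mass and has a power law tail, then for all large $T$ the field (1) has exactly the law of a field (2). Here $\theta$ is smooth and its dimension does not depend on $T$. Moreover, at any speed of modulation, and with any variance profile, a nondegenerate field of this type has exactly the increments of a field (2).

The closest earlier work concerns dimension expansion. Perrin and Senoussi [17] studied when a deformation of $\mathbb R^d$ itself produces stationarity and isotropy. Perrin and Meiring [15] rewrite nonstationary correlations in terms of differences of lifted points in $\mathbb R^{2d}$, and Perrin and Schlather [16] treat finite Gaussian vectors. These two results motivate the method of Bornn, Shaddick and Zidek [4]. However, a function on the set of lifted differences need not extend to a positive definite function on the whole larger space, and Claim 7 below shows that in general no lift has such an extension. More recent comparisons of warped or lifted kernels with locally stationary ones [2, 3] hold to leading order in the lag. We know of no earlier exact representation for a general class of nonstationary fields.

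Our strategy comes from Nash's isometric embedding theorem [13]. The representable objects form a convex cone, so it is enough to find one interior point and to prove an approximation theorem. Nash prescribes a metric, which here is the covariance of $\nabla Z(x)$. We must prescribe the entire covariance, including its singularity on the diagonal, while keeping a spectral measure positive. We avoid the loss of derivatives with a paraproduct, an idea due to Hörmander [11] and related to Günther's method [9]. Higher order isometric problems are studied by Gromov [7]. The approximation step uses the standard zigzag construction of gradient Young measures [12].

The first part of the paper, Section 2, gives the assumptions and the two main results. The second part, Section 3, constructs the representation. Section 4 describes what cannot be represented. Three technical derivations are collected in Appendix A.

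### 1.1 Notation

Let $Q=[0,1]^d$, $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ and $\langle k\rangle=(1+|k|^2)^{1/2}$. Positive definite is meant in the non-strict sense for kernels. In any dimension, $\varphi$ is a smooth, radial, radially nonincreasing function equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. We write

$$\check f(s,h)=\int e^{ih\cdot k}f(s,k)\,\frac{dk}{(2\pi)^d}$$

and call $\check f(s,0)$ the *mass* of $f$. The class $S^r$ consists of smooth functions with $|\partial_s^\alpha\partial_k^\beta f|\le c_{\alpha\beta}\langle k\rangle^{r-|\beta|}$ for all $\alpha,\beta$, and is topologized by the best constants.

A smoothness parameter $\nu>0$ is fixed, and $n=\lceil\nu\rceil-1$. The Matérn correlation with unit range is $M(|z|)$. On every $\mathbb R^m$ its spectral density is a positive multiple of $\langle\zeta\rangle^{-2\nu-m}$.

Given a neighborhood of $Q$, we let $\iota$ denote a smooth map from $\mathbb T^d$ into that neighborhood which is the identity near $Q$. Substituting $\iota(s)$ for $s$ makes a function periodic without changing it near $Q$.

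## 2 Traces of stationary random fields

**Definition 1.** A kernel on $\Omega\subset\mathbb R^d$ is a **trace of dimension $m$** if it equals $K(\Theta(x)-\Theta(y))$ for $x,y\in\Omega$, where $\Theta:\mathbb R^d\to\mathbb R^m$ is $C^\infty$ and $K$ is real, continuous and positive definite on all of $\mathbb R^m$.

A sum of traces is a trace, by concatenating the maps $\Theta$. We may always include $x$ among the coordinates of $\Theta$. A trace is therefore locally invariant, with a $K$ that remains valid for every other choice of $\theta$.

**Claim 1 (Traces are spectral phase covariances).** *Let $K(\Theta(x)-\Theta(y))$ be a trace of dimension $m$, and let $C_k$ be any even spectral density of mass $K(0)$. Then the trace is the covariance of (2) for some smooth $\theta:\mathbb R^d\to\mathbb R^{d+m}$ and some odd Borel function $\eta$.*

*Proof.* Write $K(z)=\int e^{i\zeta\cdot z}\mu(d\zeta)$ with $\mu$ symmetric. The measure $C_k\,dk/(2\pi)^d$ on the half space $\{k_1>0\}$ has no atoms, so some Borel map $k\mapsto\zeta_k$ pushes it to $\mu/2$. The odd extension of this map pushes the whole measure to $\mu$. Take $\theta(x)=(x,\Theta(x))$ and $\eta_k=(-k,\zeta_k)$. The total phase in (2) is then $\Theta(x)\cdot\zeta_k$. ∎

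Conversely, the covariance of (2) with smooth $\theta$ is plainly a trace. We now list the conditions on the fields to be represented.

**Assumption 1.** For $T\ge1$,

$$C_T(x,y)=\int e^{i(x-y)\cdot k}\,a(x/T,y/T,k)\,\frac{dk}{(2\pi)^d},$$

where $a\in S^{-2\nu-d}$ and $a(s',s,k)=\overline{a(s,s',k)}=a(s,s',-k)$. The local spectral density $f(s,k)=a(s,s,k)$ satisfies

$$f-(1-\varphi(k))H\in S^{-2\nu-d-\kappa} \tag{3}$$

for some $\kappa\in(0,1]$. Here $H(s,k)$ is smooth and positive for $k\ne0$, and homogeneous of degree $-2\nu-d$ in $k$.

The amplitude $a$ need only be given for $s,s'$ near $Q$. After substituting $\iota$, we take it to be periodic in $s$ and in $s'$.

Model (1) has $a=A(s,k)\overline{A(s',k)}$. The nonstationary Matérn model of Paciorek and Schervish [14], with a smooth field of positive definite matrices $\Sigma_s$, has

$$a\propto(\det\Sigma_s\det\Sigma_{s'})^{1/4}\big(1+\tfrac12k^\top(\Sigma_s+\Sigma_{s'})k\big)^{-\nu-d/2}.$$

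Assumption 1 allows arbitrary anisotropy and an arbitrary smooth shape at low frequencies.

**Claim 2 (Slow modulation gives an exact trace).** *Suppose Assumption 1 holds, $f>0$, and the mass of $f$ does not depend on $s$. Then there are $m$ and $T_0$ such that $C_T$ is a trace of dimension $m$ on $[0,T]^d$ for every $T\ge T_0$.*

After rescaling, this covers the Paciorek–Schervish correlation on the fixed domain $Q$ whenever its overall range is short enough. Together with Claim 1 it gives the following.

**Corollary 1 (Amplitude modulation is phase modulation).** *Let $A\in S^{-\nu-d/2}$ satisfy $A(s,-k)=\overline{A(s,k)}$. Suppose $|A|^2$ is positive, satisfies (3) and has constant mass. Let $C_k$ be any even spectral density of that mass. Then for all large $T$ the field (1) is equal in law to a field (2), with a smooth $\theta$ whose dimension does not depend on $T$.*

The second result concerns $T=1$ and uses one more condition.

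**Assumption 2.** For some $c>0$, the kernel $C_1(x,y)-cM(|x-y|)$ is positive definite on a neighborhood of $Q$.

This holds when the reproducing kernel Hilbert space is the Sobolev space of order $\nu+d/2$. It also holds for any covariance after an arbitrarily small independent Matérn component is added.

**Claim 3 (Increments can always be matched).** *Suppose Assumptions 1 and 2 hold, and let $X$ be a mean zero Gaussian field on $Q$ with covariance $C_1$. Then there is a trace such that*

$$\tfrac12\operatorname{var}\big(X(x)-X(y)\big)=K(0)-K\big(\Theta(x)-\Theta(y)\big),\qquad x,y\in Q.$$

*In particular, the increments of $X$ have the same joint law as those of a spectral phase field.*

Ordinary kriging and restricted likelihood depend only on increments, so they give identical answers for $X$ and for this spectral phase field.

## 3 Construction of the representation

We work with functions $c(s,h)$ of a midpoint $s\in\mathbb T^d$ and a lag $h\in\mathbb R^d$. All of them are real and even in $h$. Call $c$ a **$T$-trace** if $c\big(\frac{x+y}{2T},x-y\big)$ is a trace on $[0,T]^d$.

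### 3.1 A norm for covariance errors

Put $m_1=d+d(d+1)/2$ and fix an integer $N>2\nu+m_1$. Set $r_1=2N+2n+4$ and $r_2=r_1+2n+d+1$. Let $\mathcal S$ be the space of smooth $G(s,h)$ for which all the seminorms

$$|G|_r=\max_{|\alpha|+|\beta|\le r}\ \sup\ \langle h\rangle^r|\partial_s^\alpha\partial_h^\beta G|$$

are finite. For continuous $R$ which are $C^N$ away from $h=0$, put

$$[R]=\max_{|\alpha|+|\beta|\le N}\ \sup_{s,\,h\neq0}\ |h|^{|\beta|-2\nu}\langle h\rangle^N|\partial_s^\alpha\partial_h^\beta R|.$$

Let $\mathcal B$ consist of the functions $E=\varphi(h)P(s,h)+R(s,h)$, where $[R]<\infty$ and $P$ is an even polynomial in $h$ of degree at most $2n$ with coefficients in $C^\infty(\mathbb T^d)$. The decomposition is unique because $2n<2\nu$. Set

$$\|E\|=\|P\|_{C^{r_2}}+[R],$$

where the first norm is taken on the coefficients. Two functions are **$\epsilon$-close** if their difference $E$ lies in $\mathcal B$, with $\|E\|\le\epsilon$ and $E(s,0)=0$. The estimates we need for this norm are in Claim 10.

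### 3.2 A covariance whose neighbors are all traces

Let $s\odot h=\frac12(sh^\top+hs^\top)$, measured in the Frobenius norm, and let $L=\{-n,\dots,n\}^d$. Define

$$J_0(h)=\exp\Big(-|h|^2-\sum_{\ell\in L}(1-\cos\ell\cdot h)\Big),\qquad c_*(s,h)=J_0(h)+M\Big(\sqrt{|h|^2+|\iota(s)\odot h|^2}\Big).$$

Then $c_*(s,0)=2$. Also $c_*=\check f_*$, where $f_*$ is a Schwartz function plus an anisotropic Matérn density. Hence $f_*\in S^{-2\nu-d}$ satisfies (3) with $\kappa=1$ and some $H_*$.

**Claim 4 (An interior point).** *There are $\epsilon_0>0$ and $m_0$, depending only on $d$ and $\nu$, such that every function $\epsilon_0$-close to $c_*$ is a $T$-trace of dimension $m_0$ for every $T\ge1$.*

*Proof.* Write the function as $c_*+E$, and let $P$ be the polynomial part of $E$. Claim 12 gives a $T$-trace $J\in\mathcal S$ of fixed dimension such that $J-J_0$ has Taylor polynomial $P$ and $|J-J_0|_{r_1}\lesssim\|E\|$. By Claim 10(a), the function $R=E-(J-J_0)$ has no polynomial part, and $[R]\lesssim\|E\|$. It remains to show that

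$$M\Big(\sqrt{|h|^2+|\iota(s)\odot h|^2}\Big)+R(s,h) \tag{4}$$

is a $T$-trace.

Take $\Theta(x)=(x,xx^\top/2T)\in\mathbb R^{m_1}$, a multivariate form of the parabola used as an example in [15]. For $s=(x+y)/2T\in Q$ and $h=x-y$ we have $\Theta(x)-\Theta(y)=(h,s\odot h)$. The midpoint can be recovered from this difference. Indeed, the function

$$\sigma(h,u)=\frac{2uh}{|h|^2}-\frac{(h^\top uh)\,h}{|h|^4}$$

is even, is homogeneous of degree zero, and satisfies $\sigma(h,s\odot h)=s$. For $z=(h,u)$ put

$$F(z)=\varphi\Big(\frac{u}{\sqrt d\,|h|}\Big)\,R\big(\sigma(h,u),h\big),$$

with $F=0$ when $h=0$. Since $|s\odot h|\le\sqrt d\,|h|$ for $s\in Q$, the function (4) equals $M(|z|)+F(z)$ at $z=\Theta(x)-\Theta(y)$.

The function $F$ is real, even and continuous, and $|h|\asymp|z|$ on its support. The chain rule gives

$$|\partial^\gamma F(z)|\lesssim[R]\,|z|^{2\nu-|\gamma|}\langle z\rangle^{-N},\qquad|\gamma|\le N.$$

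Split $F$ by the partition of unity $\varphi(2^jz)-\varphi(2^{j+1}z)$, $j\in\mathbb Z$, and integrate by parts $N$ times in each piece. The Fourier transform then satisfies

$$|\hat F(\zeta)|\lesssim[R]\sum_{j\in\mathbb Z}\frac{2^{-j(2\nu+m_1)}\min(1,2^{jN})}{(1+2^{-j}|\zeta|)^N}\lesssim[R]\,\langle\zeta\rangle^{-2\nu-m_1},$$

because $N>2\nu+m_1$. For small $\epsilon_0$ this is dominated by the Matérn spectral density on $\mathbb R^{m_1}$. Hence $M(|z|)+F(z)$ is positive definite on $\mathbb R^{m_1}$. ∎

### 3.3 Imitating local spectra with random phases

Let $\mathcal L\subset\mathcal S$ be the set of functions

$$G(s,h)=\mathbb E\big[e^{-b|h|^2}\cos(h\cdot\nabla\Psi(s))\big],\qquad\Psi=\xi\cdot\Phi.$$

Here $\Phi:\mathbb T^d\to\mathbb R^q$ is smooth for some finite $q$, the random vector $\xi$ has all moments, and the random variable $b$ takes finitely many positive values. The set $\mathcal L$ is convex, and $G(s,0)=1$.

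For $0<\varepsilon\le1$, define $G^\varepsilon$ by replacing $h\cdot\nabla\Psi(s)$ with $\int_{-1/2}^{1/2}h\cdot\nabla\Psi(s+\varepsilon\tau h)\,d\tau$. Differentiation in $s$, $h$ and $\varepsilon$ produces only polynomial factors in $h$ and $\xi$. Therefore

$$|G^\varepsilon-G|_r\le c_{G,r}\,\varepsilon\quad\text{for every }r. \tag{5}$$

At $s=(x+y)/2T$ and $h=x-y$, and for $t\geq1$,

$$G^{1/(tT)}(s,th)=\mathbb E\Big[e^{-bt^2|x-y|^2}\cos\big(tT\,\xi\cdot(\Phi(x/T)-\Phi(y/T))\big)\Big]. \tag{6}$$

This is a trace along $\Theta(x)=(x,T\Phi(x/T))$, a map which does not depend on $t$. So every finite positive mixture of (6) over $t$ is a $T$-trace of dimension $d+q$.

**Claim 5 (Random phases are dense).** *Let $p\in C_c^\infty(\mathbb T^d\times\mathbb R^d)$ be nonnegative, even in $k$, and of mass one for every $s$. For each $\epsilon>0$ there is $G\in\mathcal L$ with $|G-\check p|_{r_2}\le\epsilon$. If $\nu$ is an integer, $G$ and $\check p$ can also be given the same Taylor term of degree $2\nu$ at $h=0$, for every $s$.*

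*Proof.* Let $p$ be supported in $|k|\le B$, and divide the torus into small cubes. At the center $s_0$ of each cube, approximate $p(s_0,k)\,dk/(2\pi)^d$ weakly by a finite mixture of point masses $\sum_j w_j\delta_{v_j}$ with $|v_j|\le B$. Slice the cube into boxes $U_j$ of relative volumes $w_j$. On $U_j$ put

$$\psi(s)=\min\big\{\operatorname{dist}(v_j\cdot s,\lambda\mathbb Z),\ B\operatorname{dist}(s,\partial U_j)\big\}.$$

Then $\psi$ is $B$-Lipschitz on the torus. Moreover $\nabla\psi=\pm v_j$ almost everywhere on $U_j$, outside a boundary layer whose volume vanishes as $\lambda\to0$.

Taking Fejér means preserves the gradient bound and approximates the gradient in $L^1$. Refining all these choices, we obtain real trigonometric polynomials $\psi_i$ with $|\nabla\psi_i|\le B$ such that

$$\int\chi(s)\cos(h\cdot\nabla\psi_i(s))\,ds\to\int\chi(s)\check p(s,h)\,ds$$

for every continuous $\chi$ and every $h$.

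Let $\Psi=\psi_i(\cdot-\tau)$, where $\tau$ is a random shift with smooth density $\chi$. This is a combination of finitely many sines and cosines with bounded random coefficients. So for $b>0$,

$$G_i(s,h)=e^{-b|h|^2}\int\chi(s-s')\cos(h\cdot\nabla\psi_i(s'))\,ds'$$

belongs to $\mathcal L$. The $G_i$ are bounded in every seminorm and converge pointwise to $e^{-b|h|^2}(\chi*\check p)$. They therefore converge in $\mathcal S$. Letting $b\to0$ and letting $\chi$ concentrate at the origin proves the first statement.

Now let $\nu$ be an integer. Let $\mathcal TG$ be $(-1)^\nu\nu!$ times the Taylor term of degree $2\nu$. Thus $\mathcal Te^{-g}=g^\nu$ for a quadratic form $g(h)$, and $\mathcal T\check p$ is a positive multiple of $\int(h\cdot k)^{2\nu}p\,dk$.

Consider the convex cone generated by the forms $g^\nu$ with $g$ strictly positive definite. Let a nonzero linear functional on forms of degree $2\nu$ be nonnegative on this cone. It sends $(h\cdot k)^{2\nu}$ to a nonnegative polynomial in $k$, which is nonzero because these powers span. It is therefore strictly positive on $\mathcal T\check p(s,\cdot)$. Hence $\mathcal T\check p(s,\cdot)$ is interior to the cone for every $s$. By compactness and a partition of unity,

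$$\mathcal T\check p=\sum_{i=1}^Ia_i(s)\,g_i^\nu,$$

with smooth $a_i>0$ and with the $g_i^\nu$ spanning the forms of degree $2\nu$.

Fix $\delta\in(0,1)$. If $G'\in\mathcal L$ is close enough to $\check p$ in $\mathcal S$, then

$$\delta^{-1}\big(\mathcal T\check p-(1-\delta)\mathcal TG'\big)=\sum_ia_i'(s)\,g_i^\nu$$

with smooth $a_i'\ge a_i/2$ and $\|a_i'-a_i\|_{C^{r_2}}\le1$. Put

$$G''=\frac1I\sum_i\exp\big(-(Ia_i'(s))^{1/\nu}g_i(h)\big).$$

By Nash's theorem [13], every smooth Riemannian metric on $\mathbb T^d$ equals $|D\Phi(s)h|^2$ for a smooth map $\Phi$ into some Euclidean space. Apply this to $(Ia_i')^{1/\nu}g_i-b|h|^2$ with $b$ small, and take $\xi$ Gaussian with covariance twice the identity. This shows that $G''\in\mathcal L$.

The function $G=(1-\delta)G'+\delta G''$ satisfies $\mathcal TG=\mathcal T\check p$. Since $|G''|_{r_2}$ is bounded independently of $\delta$, we can make $G$ as close to $\check p$ as we wish. ∎

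A power law tail contains infinitely many scales, but a single $\Phi$ can serve all of them. Let $H$ be as in Assumption 1, and put $w(k)=-k\cdot\nabla(\varphi^2)(k)\ge0$. The mass of $w(k/\rho)H(s,k)$ is $\rho^{-2\nu}$ times a smooth positive function of $s$. So there is a smooth $\rho(s)>0$ for which

$$p(s,k)=w(k/\rho(s))\,H(s,k)$$

has mass one. For $\Lambda\ge1$ define

$$\varphi_\Lambda(s,k)=\varphi\Big(\frac{k}{\Lambda\rho(s)}\Big),\qquad H_\Lambda=(1-\varphi_\Lambda^2)H.$$

The $\varphi_\Lambda$ are bounded in $S^0$ and equal to $1$ for $|k|\le\Lambda\min\rho$. Hence $\varphi_\Lambda\to1$ in $S^r$ for every $r>0$.

**Claim 6 (Power law tails).** *The mass of $H_\Lambda$ is constant. For each $\epsilon>0$ there are $m$ and $\Lambda_0$ such that, for all $\Lambda\ge\Lambda_0$ and $T\ge1$, the function $\check H_\Lambda$ is $\epsilon$-close to a $T$-trace of dimension $m$.*

*Proof.* We have $1-\varphi_\Lambda^2=\int_\Lambda^\infty w(k/t\rho)\,dt/t$. Homogeneity of $H$ then gives

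$$\check H_\Lambda(s,h)=\int_\Lambda^\infty\check p(s,th)\,t^{-2\nu-1}dt.$$

In particular the mass is $\Lambda^{-2\nu}/2\nu$. Take $G$ from Claim 5. By (6), the integral $\int_\Lambda^\infty G^{1/(tT)}(s,th)\,t^{-2\nu-1}dt$ is a $T$-trace, and it agrees with $\check H_\Lambda$ at $h=0$.

Apply Claim 10(b) to $\check p-G$. Apply Claim 10(a) and (5) to $G-G^{1/(tT)}$. The difference between $\check H_\Lambda$ and the trace then has norm at most a constant times

$$|\check p-G|_{r_2}+\frac{c_{G,r_2}}{\Lambda T}.$$

Choose $G$ first and $\Lambda_0$ second. ∎

### 3.4 Proof of Claim 2

Since $f>0$ and $H>0$, we have $f\gtrsim\langle k\rangle^{-2\nu-d}$. Choose $\delta>0$ so that $f'=f-\delta f_*$ and $H'=H-\delta H_*$ are positive. Put $\epsilon=\delta\epsilon_0/4$, and form $\varphi_\Lambda$ and $H'_\Lambda$ from $H'$.

By (3), the symbol $e_\Lambda=(1-\varphi_\Lambda^2)(f'-H')$ tends to zero in $S^{-2\nu-d-\kappa/2}$ as $\Lambda\to\infty$. Let $\varphi_1(k)$ be $\varphi(k)$ normalized to mass one. Then

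$$f'=H'_\Lambda+p_0+e,\qquad p_0=\varphi_\Lambda^2f'+\check e_\Lambda(s,0)\varphi_1,\qquad e=e_\Lambda-\check e_\Lambda(s,0)\varphi_1 .$$

The symbol $e$ has mass zero, so the compactly supported symbol $p_0$ has constant mass. Fix $\Lambda$ so large that three things hold:

- $p_0\ge0$;
- $\|\check e\|\le\epsilon$, using Claim 10(c);
- $\check H'_\Lambda$ is $\epsilon$-close to a $T$-trace of fixed dimension for every $T\geq1$, using Claim 6.

Apply Claim 5 to $p_0$ divided by its mass. By (5), (6) and Claim 10(a), the function $\check p_0$ is $\epsilon$-close to a $T$-trace of fixed dimension for all large $T$. By Claims 11 and 10(c), we have $C_T(x,y)=\check f_T(\frac{x+y}{2T},x-y)$, where $\check f_T$ is $\epsilon$-close to $\check f$ for all large $T$.

Collecting the four errors, $\check f_T$ is the sum of two $T$-traces and $\delta c_*+E$, where $E(s,0)=0$ and $\|E\|\le\delta\epsilon_0$. By Claim 4, $\delta c_*+E$ is also a $T$-trace. ∎

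### 3.5 Proof of Claim 3

Here $T=1$. The plan is to separate the high frequencies, which Claim 6 handles, from a smooth remainder that is still positive definite.

Let $\operatorname{Op}(g)$ be the operator with kernel $\check g(\frac{x+y}2,x-y)$, that is, the Weyl quantization of $g$. Real symbols that are even in $k$ correspond to real symmetric kernels. We use two standard facts [10, §§18.1 and 18.5].

- An operator with symbol in $S^r$ maps the Sobolev space of order $t$ boundedly into that of order $t-r$.
- We have $\operatorname{Op}(g)\operatorname{Op}(g')=\operatorname{Op}(g\#g')$, and the bilinear map $(g,g')\mapsto g\#g'-gg'$ is continuous from $S^r\times S^{r'}$ to $S^{r+r'-1}$.

By Claim 11, $C_1$ is the kernel of $\operatorname{Op}(f_1)$, and $f_1$ satisfies (3). By the first fact, the quadratic form of $\operatorname{Op}(f_*)$ is dominated by a multiple of that of $M(|x-y|)$. Assumption 2 therefore gives $\delta>0$ such that $H'=H-\delta H_*$ is positive and the kernel of $f'=f_1-\delta f_*$ is positive definite on an open set $U\supset Q$. Put $\epsilon=\delta\epsilon_0/3$.

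Choose a real $\chi\in C_c^\infty(U)$ equal to $1$ near $Q$. The operator $\chi\operatorname{Op}(f')\chi$ is nonnegative, and its symbol $g$ satisfies $g-\chi^2f'\in S^{-2\nu-d-1}$. Form $\varphi_\Lambda$ from $H'$. The operator $\operatorname{Op}(\varphi_\Lambda)\operatorname{Op}(g)\operatorname{Op}(\varphi_\Lambda)$ is nonnegative and smoothing, so it has a smooth, real, positive definite kernel $D$.

Since $\varphi_\Lambda\to1$ in $S^{1/4}$, the second fact gives

$$\varphi_\Lambda\#g\#\varphi_\Lambda-\varphi_\Lambda^2g\to0\quad\text{in }S^{-2\nu-d-1/2}.$$

Consequently $g-\varphi_\Lambda\#g\#\varphi_\Lambda=\chi^2H'_\Lambda+e$, where $e$ is real, is even in $k$, and tends to zero in $S^{-2\nu-d-\kappa/2}$. Make $e$ periodic by substituting $\iota(s)$. On $Q\times Q$ we now have

$$C_1=\delta c_*+\check H'_\Lambda+\check e+D. \tag{7}$$

For a kernel $C$, write $\mathcal VC(x,y)=C(x,y)-\frac12C(x,x)-\frac12C(y,y)$. We apply $\mathcal V$ to (7). The first two terms are constant on the diagonal, so they change only by constants. On $Q\times Q$ the third becomes

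$$\check e(s,h)-\tfrac12\varphi(h/\sqrt d)\big[\check e(s+h/2,0)+\check e(s-h/2,0)\big].$$

This vanishes at $h=0$ and tends to zero in $\mathcal B$ by Claim 10. Fix $\Lambda$ so that its norm is at most $\epsilon$ and $\check H'_\Lambda$ is $\epsilon$-close to a $1$-trace.

Finally, expand $D(x,y)=\sum_j\phi_j(x)\phi_j(y)$ in a real orthonormal basis of its reproducing kernel Hilbert space. The $\phi_j$ are smooth and $\sum_j(\partial^\alpha\phi_j(x))^2=\partial_x^\alpha\partial_y^\alpha D(x,x)$. By Dini's theorem, the expansion converges locally uniformly with all derivatives. Put $\Phi=(\phi_1,\dots,\phi_q)$. Taking $q$ large and then $\lambda$ large, we approximate $\mathcal VD$ in the same sense by

$$\lambda\exp\big(-|\Phi(x)-\Phi(y)|^2/2\lambda\big)-\lambda,$$

which is a trace minus a constant. In the error, substitute $\iota(s)$ for $s$ and multiply by $\varphi(h/\sqrt d)$. This does not change it on $Q\times Q$. By Claim 10(a), the result can be made $\epsilon$-close to zero.

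Thus, up to an additive constant, $\mathcal VC_1$ is the sum of two traces and $\delta c_*+E$, where $E(s,0)=0$ and $\|E\|\le\delta\epsilon_0$. By Claim 4 this sum is a trace $K(\Theta(x)-\Theta(y))$. Setting $x=y$ identifies the constant as $K(0)$. ∎

## 4 What cannot be represented

The first example shows that Claim 2 needs large $T$. It also shows that Claim 3 cannot be extended from the increments to the field itself, even when the variance is constant. It rests on the known existence of extreme correlation matrices of high rank [5, 8].

**Claim 7 (Fast modulation).** *There is an amplitude satisfying the hypotheses of both Claims 2 and 3 for which $C_1$ is not a trace on $Q$ in any dimension.*

*Proof.* Let $v$ be a smooth map from $\mathbb R^d$ to the unit sphere of $\mathbb R^3$. Choose it to take the values $e_1,e_2,e_3$ and $(e_i+e_j)/\sqrt2$, $i<j$, at six points of $Q$. Let $a$ be $v(s)\cdot v(s')\,e^{-i(s-s')\cdot k}\varphi_1(k)$ plus $\delta$ times the Matérn density. All the hypotheses hold, and $C_1(x,y)=v(x)\cdot v(y)+\delta M(|x-y|)$ near $Q\times Q$.

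The correlation matrix of a trace at six points has the form $\mathbb E\,ww^*$, where the coordinates of $w\in\mathbb C^6$ have modulus one. Such matrices form a compact set. It suffices to show that the Gram matrix of the six vectors lies outside this set, and then to take $\delta$ small.

If it lay inside, then $w$ would satisfy the same linear relations as the six vectors, almost surely. This gives $|w_i+w_j|=\sqrt2$ for $1\le i<j\le3$. Then $w_1,w_2,w_3$ would be three mutually perpendicular unit vectors in the plane. ∎

Next, $\nu$ cannot be allowed to depend on location. It is enough to consider a line.

**Claim 8 (Varying smoothness).** *Suppose the variogram of a trace on an open interval satisfies $\gamma(x,x+h)\asymp|h|^{2\nu(x)}$ as $h\to0$ for every $x$, where $\nu(\cdot)$ is continuous and positive. Then $\nu(\cdot)$ is constant.*

*Proof.* Otherwise there is an open subinterval on which $\nu(\cdot)$ is not constant and $\nu_0\le\nu(\cdot)<2\nu_0$. Let $V$ be the span of the vectors $\Theta'(x)$ on this subinterval, with basis $\Theta'(x_i)$. The function $\varrho(z)=(K(0)-K(z))^{1/2}$ is even and subadditive.

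The map $(h_i)\mapsto\sum_i(\Theta(x_i+h_i)-\Theta(x_i))$ is a local diffeomorphism onto a neighborhood of $0$ in $V$. Hence $\varrho(z)\lesssim|z|^{\nu_0}$ on that neighborhood. It follows that

$$\varrho(h\Theta'(x))=\varrho\big(\Theta(x+h)-\Theta(x)\big)+O(|h|^{2\nu_0})\asymp|h|^{\nu(x)}.$$

The sets $V_t=\{z\in V:\varrho(hz)=O(|h|^t)\}$ are nested linear subspaces, and $\Theta'(x)\in V_t$ exactly when $t\le\nu(x)$. So infinitely many of them are distinct, which is impossible in finite dimension. ∎

Finally, the extra coordinates are necessary.

**Claim 9 (The dimension grows with the smoothness).** *For every $d$ and $\nu$ there is a field of constant variance, satisfying Assumptions 1 and 2, for which every representation in Claim 3 has dimension*

$$m\ge m_*:=\sum_{j=1}^{n}\binom{d+2j-1}{2j}.$$

*Proof.* We may assume $n\ge1$. Near $Q\times Q$, take $C_1=M(|h|)+\varphi(h)P(s,h)$. Here $P$ is even in $h$, has degree at most $2n$ and has no constant term. Its $m_*$ coefficients are polynomials in $s$ of degree at most $r$. The assumptions hold for all $P$ in a neighborhood of zero in this space, which has dimension $m_*\binom{r+d}d$.

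Suppose the variogram is represented in dimension $m$, with spectral measure $\mu$. Restricting $K$ to a subspace, we may assume that the directional derivatives $\partial_v\Theta(x)$, for $x$ interior to $Q$, span $\mathbb R^m$. The kernel is $C^{2n}$, so $x\mapsto e^{i\zeta\cdot\Theta(x)}$ is $n$ times differentiable in $L^2(\mu)$. For $j\le n$,

$$\partial_v^je^{i\zeta\cdot\Theta}=\big((i\zeta\cdot\partial_v\Theta)^j+O(\langle\zeta\rangle^{j-1})\big)e^{i\zeta\cdot\Theta}.$$

Induction on $j$ gives $\int|\zeta|^{2n}d\mu<\infty$, so $K$ is $C^{2n}$.

Now $P$ is a polynomial function of the $2n$-jet of $K$ at $0$ and the $(r+2n)$-jet of $\Theta$ at the center of $Q$. These amount to $\binom{m+2n}{2n}+m\binom{r+2n+d}d$ numbers. For large $r$ and every $m<m_*$, this is less than $m_*\binom{r+d}d$. The $P$ representable with $m<m_*$ therefore form a Lebesgue null set. ∎

For example, $m_*\ge8$ when $d=2$ and $\nu>2$. A field (2) with $\theta:\mathbb R^2\to\mathbb R^2$ has $m\le4$.

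## 5 Discussion

Once $\theta$ may have more coordinates, local invariance covers much more than generalized warping. Among nondegenerate fields with a fixed power law tail and smooth spatial dependence, it places no restriction on the variogram. Under slow modulation, with positive local spectra, the only restriction on the covariance is constant variance.

This bears on the problem, raised in [1], of estimating modulus and phase together. By Corollary 1, a varying modulus can be traded entirely for a phase, with any baseline $C_k$ of the right mass, and without changing the law of the data. A joint estimate must therefore rely on a restriction such as a known $\eta$ or a bound on the dimension of $\theta$. There is no conflict with the uniqueness of the evolutionary spectrum in [6]. That result requires the whole modulation to vary slowly, whereas our phases have gradients that do not vanish as $T$ grows.

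Some points remain open. The function $\eta$ in Claim 1 is only Borel, so Corollary 1 does not address models in which $\eta$ must be smooth. Our proofs give no useful value for $T_0$. The interior point of Claim 4 uses a number of dimensions that depends only on $d$ and $\nu$, but the number used in the approximation step depends on the field. We do not know whether, as in Nash's theorem, one dimension $m(d,\nu)$ suffices for all fields.

## Appendix A: Detailed derivations

**Claim 10 (Estimates in $\mathcal B$).** *Let $G\in\mathcal S$, and let $P_G$ be its Taylor polynomial of degree $2n$ at $h=0$.*

*(a) We have $[G-\varphi P_G]\lesssim|G|_{r_1}$, and $\|t^{-2\nu}G(s,th)\|\lesssim|G|_{r_2}$ uniformly in $t\ge1$.*

*(b) Suppose that $\nu$ is not an integer, or that the Taylor term of $G$ of degree $2\nu$ vanishes. Then, uniformly in $\Lambda\ge1$,*

$$\Big\|\int_\Lambda^\infty G(s,th)\,t^{-2\nu-1}dt\Big\|\lesssim|G|_{r_2}.$$

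*(c) For every $\kappa>0$, the map $e\mapsto\check e$ is continuous from the real, even, periodic symbols in $S^{-2\nu-d-\kappa}$ to $\mathcal B$.*

*Proof.* The polynomial part of $t^{-2\nu}G(s,th)$ is $t^{-2\nu}P_G(s,th)$. Its $C^{r_2}$ norm is at most a constant times $t^{2n-2\nu}|G|_{r_2+2n}$. To absorb these $2n$ additional derivatives, the seminorm written $|G|_{r_2}$ here and in Section 3 is understood to be that of order $r_2+2n$, and the same order is used for the $a_i'$ in Claim 5. The proof of Claim 5 and the estimate (5) apply to any fixed order.

Let $R_t$ be the remainder, and let $|\alpha|+|\beta|\le N$. Since $G$ is even, Taylor's theorem gives

$$|z|^{|\beta|}\,|\partial_s^\alpha\partial_z^\beta(G-P_G)(s,z)|\lesssim|G|_{r_1}\min(|z|^{2n+2},|z|^{2n}).$$

We use this with $z=th$ when $|h|\le1$. When $|h|\ge1$ we use the decay of $G$ and the support of $\varphi$. The result is

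$$|h|^{|\beta|-2\nu}\langle h\rangle^N|\partial_s^\alpha\partial_h^\beta R_t|\lesssim|G|_{r_1}\begin{cases}\min\big(|th|^{2n+2-2\nu},\,|th|^{2n-2\nu}\big),&|h|\le1,\\ t^{2n-2\nu},&|h|\ge1.\end{cases}$$

Since $2n<2\nu\le2n+2$, the factor on the right is bounded. This proves (a).

If $2\nu<2n+2$, the integral of that factor against $dt/t$ is bounded uniformly in $h$. If $2\nu=2n+2$ and the Taylor term of that degree vanishes, the exponent $2n+2$ improves to $2n+4$, and the integral is again bounded. This proves (b).

For (c), put $w_0(k)=-k\cdot\nabla\varphi(k)$, so that $1=\varphi(k)+\int_1^\infty w_0(k/t)\,dt/t$. Then

$$\check e(s,h)=(\varphi e)^\vee(s,h)+\int_1^\infty t^{-2\nu}G_t(s,th)\,\frac{dt}t,\qquad G_t=\big(w_0(k)\,t^{2\nu+d}e(s,tk)\big)^\vee.$$

Each seminorm of $G_t$ is at most $t^{-\kappa}$ times a seminorm of $e$. Now apply (a). ∎

**Claim 11 (Midpoint form).** *Under Assumption 1, $C_T(x,y)=\check f_T(\frac{x+y}{2T},x-y)$. The symbol $f_T$ is real, even and periodic, it has the same mass as $f$, and $T(f_T-f)$ is bounded in $S^{-2\nu-d-1}$ for $T\ge1$.*

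*Proof.* Expand $a=\sum_{j,j'}a_{jj'}(k)\,e^{i(j\cdot s+j'\cdot s')}$. Every symbol seminorm of $a_{jj'}$ decays faster than any power of $|j|+|j'|$. Evaluate at $(s+h/2T,\,s-h/2T)$ and translate $k$ in each term. This gives the formula with

$$f_T(s,k)=\sum_{j,j'}a_{jj'}\Big(k-\frac{j-j'}{2T}\Big)e^{i(j+j')\cdot s}.$$

The bound follows from the mean value theorem and the inequality $\langle k-u\rangle^{-r}\lesssim\langle k\rangle^{-r}\langle u\rangle^r$. The symbol is real and even because $C_T$ is real and symmetric. Setting $x=y$ gives the equality of masses. ∎

**Claim 12 (Prescribing the Taylor polynomial on the diagonal).** *Let $P$ be a polynomial part as in Section 3.1, with $P(s,0)=0$ and with $\|P\|_{C^{r_2}}$ smaller than a constant depending only on $d$ and $\nu$. For every $T\ge1$ there is a $T$-trace $J\in\mathcal S$ of dimension $d+2|L|$ such that*

$$J-J_0=P+O(|h|^{2n+1}),\qquad|J-J_0|_{r_1}\lesssim\|P\|_{C^{r_2}},$$

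*where the last constant does not depend on $T$.*

*Proof.* Let $\tilde P(s,h)$ be the Taylor polynomial of degree $2n$ of $\log(1+P/J_0)$ at $h=0$. It is even, it has no constant term, and $\|\tilde P\|_{C^{r_2}}\lesssim\|P\|_{C^{r_2}}$. We look for a map $u:\mathbb R^d\to\mathbb C^L$ of the form

$$u_\ell(x)=\big(1+v_\ell(x/T)\big)e^{i\ell\cdot x},\qquad v_\ell\in C^\infty(\mathbb T^d),\qquad v_{-\ell}=\overline{v_\ell}.$$

The kernel $\Gamma(x,y)=\sum_\ell u_\ell(x)\overline{u_\ell(y)}$ is real and symmetric. Write $\Gamma_0$ for its value when $v=0$. We will arrange that

$$\Gamma-\Gamma_0=\tilde P\Big(\frac{x+y}{2T},x-y\Big)+O(|x-y|^{2n+1}). \tag{8}$$

*Step 1: splitting the equation.* For $j,j'\in\mathbb Z^d$, let $\omega_{jj'}$ be $1$, $\frac12$ or $0$ according as $|j|$ is less than, equal to or greater than $|j'|$. With $h=x-y$, and with hats denoting Fourier coefficients, put

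$$V(x,y)=\sum_\ell e^{i\ell\cdot h}\,\overline{v_\ell(y/T)},\qquad\Pi(x,y)=\sum_{\ell,j,j'}\omega_{jj'}\,\hat v_\ell(j)\overline{\hat v_\ell(j')}\,e^{i(j\cdot x-j'\cdot y)/T}e^{i\ell\cdot h}.$$

Both are real, by the symmetry $(\ell,j,j')\mapsto(-\ell,-j,-j')$. Since $\omega_{jj'}+\omega_{j'j}=1$,

$$\Gamma-\Gamma_0=(V+\Pi)(x,y)+(V+\Pi)(y,x).$$

So (8) holds if $V+\Pi=\frac12\tilde P+O(|h|^{2n+1})$. Set $y=Ts$ and $x=y+h$, and differentiate in $h$ at $0$. The condition becomes

$$\sum_\ell(i\ell)^\alpha\,\overline{v_\ell(s)}=F_\alpha(s)-B_\alpha(v,v)(s),\qquad|\alpha|\le2n, \tag{9}$$

where

$$F_\alpha(s)=\tfrac12\,\partial_h^\alpha\big[\tilde P(s+h/2T,h)\big]_{h=0},$$

$$B_\alpha(v,v')(s)=\sum_{\ell,j,j'}\omega_{jj'}\,(i\ell+ij/T)^\alpha\,\hat v_\ell(j)\overline{\hat v'_\ell(j')}\,e^{i(j-j')\cdot s}.$$

All these quantities are real. The monomials $\ell^\alpha$ with $|\alpha|\le2n$ are linearly independent on the grid $L$. The left side of (9) is therefore a surjective real linear map from $\{v\in\mathbb C^L:v_{-\ell}=\overline{v_\ell}\}$ onto the real vectors indexed by $\alpha$. Fix a right inverse $\mathcal R$. It suffices to solve

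$$v=\mathcal R\big(F-B(v,v)\big).$$

*Step 2: solving without loss of derivatives.* Use the norms $\|v\|_{(r)}=\sum_j(1+|j|)^r|\hat v(j)|$. Since $r_2=r_1+2n+d+1$, we have $\|F\|_{(r_1)}\lesssim\|P\|_{C^{r_2}}$. In $B_\alpha$ the derivatives fall only on the lower frequency $j$. For $|j|\le|j'|$ and $r\geq1$,

$$(1+|j-j'|)^r\le(1+|j'|)^r+r2^{r-1}|j|\,(1+|j'|)^{r-1}.$$

Consequently

$$\|B(v,v')\|_{(r)}\le c\,\|v\|_{(2n)}\|v'\|_{(r)}+c_r\,\|v\|_{(2n+1)}\|v'\|_{(r-1)}, \tag{10}$$

where neither constant depends on $T$, and $c$ does not depend on $r$.

Take $r=r_1$. For small $P$, the iteration $v^{(i+1)}=\mathcal R(F-B(v^{(i)},v^{(i)}))$, started at zero, is a contraction on a ball of radius $O(\|P\|_{C^{r_2}})$. Let $v$ be its limit. Under a single smallness condition on $P$, valid for all $r>r_1$, the estimate (10) also gives

$$\|v^{(i+1)}\|_{(r)}\le c'\|F\|_{(r)}+\tfrac12\|v^{(i)}\|_{(r)}+c_r'\|v^{(i)}\|_{(r-1)}.$$

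By induction on $r$, the iterates are bounded in every norm. Hence $v$ is smooth and (8) holds.

*Step 3: the trace.* By (8), $|u(x)|^2=|L|$ for all $x$. Therefore

$$J:=\exp\big(-|x-y|^2-\tfrac12|u(x)-u(y)|^2\big)=J_0\,e^{\Gamma-\Gamma_0}=J_0+P+O(|h|^{2n+1}).$$

This is the trace of a Gaussian kernel along $(x,u(x))$. In midpoint coordinates,

$$\Gamma-\Gamma_0=\sum_\ell e^{i\ell\cdot h}\Big[\big(1+v_\ell(s+h/2T)\big)\overline{\big(1+v_\ell(s-h/2T)\big)}-1\Big].$$

This is periodic in $s$ and has bounded derivatives of every order. Its derivatives of order at most $r_1$ are $O(\|v\|_{(r_1)})$, uniformly in $T\ge1$. Since $J_0$ is a Schwartz function, $J\in\mathcal S$ and $|J-J_0|_{r_1}\lesssim\|P\|_{C^{r_2}}$. ∎
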